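\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Sp}{\mathcal{S}_{\mathrm{p}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pl}{\mathrm{j}}
\newcommand{\fb}{f_{\mathrm{b}}}
\newcommand{\ft}{f_{\mathrm{t}}}
\newcommand{\fh}{f_{\theta}}
\newcommand{\Visit}{\mathrm{Visit}}
\newcommand{\Backup}{\mathrm{Backup}}

\begin{document}
\title{A Short Proof of the Completeness of\\
Unbounded Best-First Game Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of a theorem of Cohen-Solal: on a
finite acyclic two-player zero-sum game with perfect information, Unbounded
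Best-First Minimax and Descent, both with completion, determine in finite
time whether a state is won, drawn or lost. The proof rests on one identity,
$c=r\cdot M$, which every single backup preserves. We then treat the four
multiplayer versions by the same method, under the original assumption that
the terminal evaluation breaks ties. The published pseudocode of Descent is
undefined at an unresolved state whose children are all resolved. In that
case we let it back up the state, as Unbounded Minimax does.
\end{abstract}

\section{Introduction}

Unbounded Best-First Minimax (UBFM), due to Korf and
Chickering~\cite{korf1996}, searches a game by repeatedly lengthening the
line of play that currently looks best. Descent~\cite{cs2020} is a variant,
designed for reinforcement learning, which pursues that line towards the end
of the game. In their plain form, both can return forever to a line whose
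result is already known. The \emph{completion} technique~\cite{cs2020}
prevents this. It gives each state a flag $r$, telling whether the state is
resolved, and a completion value $c$, and it restricts exploration to
unresolved states.

Cohen-Solal's completeness theorem~\cite[Theorem~7]{cs2021} says that the
root is then eventually resolved, with $c$ equal to its minimax value $M$.
The same holds for two multiplayer generalizations of each algorithm, when
the terminal evaluation breaks ties~\cite[Theorems~18 and~22]{cs2021}. These
three theorems are derived from twelve lemmas and propositions. The method
is to relate the stored values of a state to those of its children, and then
to argue by induction on the game graph, looking back at the iteration in
which a value was computed. The most recent treatment that we
know~\cite{cs2026} extends the two-player theorem to a class of algorithms.
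Judging from the statements of its Section~6, three lemmas and two
propositions, it keeps the same plan.

We replace this plan by the identity
\[
c(s)=r(s)\,M(s).
\]
It puts into a formula the intended meaning of $c$ in~\cite{cs2021}. The
simplification comes from noticing that one backup preserves it, wherever
and whenever that backup is made. As the identity concerns one state at a
time, no relation between parents and children has to be maintained, and
neither an induction on the graph nor the history of the search is needed.
For termination we keep the counting idea of~\cite{cs2021,cs2026}, in a
shorter form: no state ends more than two iterations. This proves the
two-player theorem on every finite acyclic game graph, including for the
class of~\cite{cs2026} (Section~\ref{sec:two}). One more proposition gives
both multiplayer theorems (Section~\ref{sec:multi}). No result of the
earlier papers is used. We do have to specify one case that the pseudocode
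of Descent and of its generalizations leaves undefined
(Section~\ref{sec:descent}).

Note that propagating solved states is a classical idea, found in
proof-number search~\cite{allis1994} and in the Monte-Carlo tree search
solver~\cite{winands2008}. The bounds on the true value maintained by
Cazenave and Saffidine~\cite{cazenave2011} are close in spirit to our
identity, and checking an assertion one step at a time is the standard
method of Floyd~\cite{floyd1967}. Delattre and
Fournier~\cite{delattre2017} prove convergence in finitely many steps for a
Monte-Carlo algorithm on trees without draws.

\section{Completeness in Two-Player Games}\label{sec:two}

We first describe the games and the algorithms of~\cite{cs2021}, with the
same notation. The proof follows in Section~\ref{sec:proof}.

\subsection{Two-Player Games}

\begin{defn}
A \emph{two-player game} consists of a finite directed acyclic graph
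$(\St,\A)$, a player $\pl(s)\in\{1,2\}$ for each state $s\in\St$, and a gain
$\fb(s)\in\{-1,0,1\}$ for each \emph{terminal} state, that is, each state
whose set of children $\A(s)$ is empty. The \emph{minimax value} is
\[
M(s)=\begin{cases}
\fb(s) & \text{if $s$ is terminal,}\\
\max_{s'\in\A(s)}M(s') & \text{if $s$ is not terminal and $\pl(s)=1$,}\\
\min_{s'\in\A(s)}M(s') & \text{if $s$ is not terminal and $\pl(s)=2$.}
\end{cases}
\]
\end{defn}

We write $N$ for the number of non-terminal states. The search is guided by
two arbitrary real-valued evaluations: $\ft$ on terminal states and $\fh$ on
the others.

\subsection{Algorithms}\label{sec:algos}

The algorithms keep a set $\Sp$ of expanded states, initially empty, and a
table whose initial entries are
\[
\bigl(r(s),c(s),v(s)\bigr)=\begin{cases}
\bigl(1,\fb(s),\ft(s)\bigr) & \text{if $s$ is terminal,}\\
\bigl(0,0,\fh(s)\bigr) & \text{otherwise.}
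\end{cases}
\]
A state is \emph{resolved} when $r(s)=1$. (The code of~\cite{cs2021} writes
these initial entries on demand. It does so only at states that are terminal
or not yet expanded, whose entries are never otherwise changed, so we may
regard them as present from the start.) A single operation modifies the
table.

\begin{quote}
$\Backup(s)$:
\begin{itemize}
\item Take a child $b$ whose pair $(c(b),v(b))$ is lexicographically largest
if $\pl(s)=1$, and smallest if $\pl(s)=2$. Copy this pair into
$(c(s),v(s))$.
\item Set $r(s)=1$ if $|c(s)|=1$ or all children of $s$ are resolved. Set
$r(s)=0$ otherwise.
\end{itemize}
\end{quote}

A \emph{search} from a root $s_0$ repeats the call $\Visit(s_0)$ as long as
$s_0$ is unresolved and the search time $\tau$ has not run out. Each
repetition is an \emph{iteration}. The table and $\Sp$ may be fresh, or
inherited from earlier searches in the same game.

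\begin{quote}
$\Visit(s)$:
\begin{enumerate}
\item If $s\notin\Sp$, add $s$ to $\Sp$ and optionally run $\Backup(s)$; then
return if $s$ is resolved, and optionally return if it is not.
\item If $s$ has an unresolved child, select such a child $s'$ and run
$\Visit(s')$.
\item Run $\Backup(s)$.
\end{enumerate}
\end{quote}

An \emph{instance} of $\Visit$ is any way of deciding the options of step~1,
the selection of step~2, and the ties in $\Backup$.

Calls are made only on unresolved states. Nested calls follow a path of the
graph, which is finite and repeats no state. Hence every iteration ends, and
$s$ is still unresolved when step~3 is reached. Thus:
\begin{equation}\label{eq:final}
\text{a resolved state is never visited or backed up again.}
\end{equation}

\subsubsection{Unbounded Best-First Minimax with Completion}

UBFM~\cite[Algorithm~2]{cs2021} is the instance that, in step~1, skips the
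backup and returns. In step~2 it selects an unresolved child whose pair
$(c,v)$ is best for the player to move, preferring among equals the one
selected least often from $s$.

\subsubsection{Descent with Completion}\label{sec:descent}

Descent~\cite[Algorithm~3]{cs2021} selects children in the same way. In
step~1 it performs the backup, and returns only if $s$ is resolved. The
\emph{Unbounded Minimax-based algorithms}~\cite[Algorithm~4]{cs2026} also
perform this backup, but leave the optional return and the selection to
arbitrary routines.

The test in step~2 is present in the published code of UBFM. The code of
Descent and of its generalizations omits it, and may then have to select a
child from the empty set.

\begin{example}\label{ex}
Consider the seven states
\[
s_0\to\{a,b\}\to x\to\{y,z\}\to e,
\]
with all edges between consecutive levels. The terminal state $e$ is a draw,
and all evaluations are zero. Up to symmetry, the first iteration of Descent
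follows $s_0,a,x,y$ and resolves only $y$. The second follows $s_0,b,x,z$
and resolves $z$, $x$ and $b$. The third enters $a$, which is unresolved
although its only child is resolved.
\end{example}

We therefore read all the algorithms with the test of step~2. This changes
no run on which the published code is defined. The example also shows that
the third assertion of \cite[Lemma~4]{cs2021} and of
\cite[Lemma~5]{cs2026}, by which a state is resolved whenever all its
children are, can fail when a state has several parents. We do not need that
assertion.

\subsection{Proof of Completeness}\label{sec:proof}

We show that the table is always exact, and then that the search stops.

\begin{prop}\label{prop:exact}
Initially and after every backup, $c(s)=r(s)\,M(s)$ for all $s\in\St$.
\end{prop}

\begin{proof}
The initial table satisfies the identity. Suppose that it holds before
$\Backup(s)$, which changes only the entry of $s$. We take $\pl(s)=1$; for
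the other player, negate $c$ and $M$. The backup sets
\[
c(s)=\max_{s'\in\A(s)}r(s')\,M(s').
\]
If all children are resolved, then $c(s)=M(s)$ and $r(s)=1$. Otherwise one
term of the maximum is $0$, so either $c(s)=r(s)=0$ or $c(s)=r(s)=1$. In the
latter case some child has $M(s')=1$, and so $M(s)=1$.
\end{proof}

\begin{prop}\label{prop:stop}
A search performs at most $2N$ iterations, whatever its search time.
\end{prop}

\begin{proof}
Say that an iteration \emph{ends at} the state of its innermost call. This
state is non-terminal. When an iteration ends at $s$ for the second time,
$s$ is already in $\Sp$, so step~2 must have found no unresolved child.
Step~3 then resolves $s$, and by~\eqref{eq:final} no third iteration ends
at~$s$.
\end{proof}

\begin{thm}\label{thm:two}
Every instance of $\Visit$ is complete, in particular UBFM, and Descent with
the test of step~2. That is, in any two-player game and for any evaluations
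$\ft$ and $\fh$, a search from any state $s_0$ with $\tau$ large enough ends
with $r(s_0)=1$ and $c(s_0)=M(s_0)$, after at most $2N$ iterations.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:stop}, the search stops even without a time limit,
which it can do only with $r(s_0)=1$. Proposition~\ref{prop:exact} then
gives $c(s_0)=M(s_0)$.
\end{proof}

\begin{rem}
The table also gives an optimal move at every resolved non-terminal state
$s$. Say $\pl(s)=1$. By the proof of Proposition~\ref{prop:exact} and
by~\eqref{eq:final}, either all children of $s$ are resolved or one of them
has $c=1$. In both cases, $c=r\cdot M$ shows that any child maximizing $c$
also maximizes $M$.
\end{rem}

\section{Multiplayer Games}\label{sec:multi}

We turn to the algorithms $\mathrm{UBFM}^n$ and $\mathrm{Descent}^n$
of~\cite{cs2021}, each of which comes in two versions. They follow the
procedure $\Visit$, with the options of UBFM and of Descent respectively,
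but they store vectors and use other backups.\footnote{Their selection
routines are called with the set of unresolved children, although the bodies
printed in \cite[Algorithms~4 and~11]{cs2021} range over $\A(s)$. Like the
text and the proofs of that paper, we select among the unresolved children.}
Only the exactness of these backups remains to be checked.

\subsection{Definition}

\begin{defn}
An \emph{$n$-player game} consists of a finite directed acyclic graph
$(\St,\A)$, a player $\pl(s)\in\{1,\dots,n\}$ for each state, and a gain
$\fb(s)\in\{-1,0,1\}^n$ for each terminal state.
\end{defn}

The evaluations $\ft$ and $\fh$ now take values in $\mathbb{R}^n$. The table
is initialized as before, with $c(s)$ the zero vector at non-terminal
states, and we put $w(s)=(c(s),v(s))$. For a pair of vectors $u=(p,q)$, let
$u^j=(p_j,q_j)$ be the part that concerns player $j$. Such parts are
compared lexicographically.

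\begin{defn}\label{def:maxn}
The \emph{outcome} of a terminal state $s$ is $(\fb(s),\ft(s))$. The
evaluation $\ft$ is \emph{tie-breaking} if two outcomes that have the same
part for some player are always equal. In that case, the
\emph{$\mathrm{Max}^n$ value} $M(s)$ is the outcome of $s$ if $s$ is
terminal. Otherwise it is $M(b)$, for any child $b$ that maximizes
$M(b)^{\pl(s)}$.
\end{defn}

This restates \cite[Definitions~11 and~12]{cs2021}, which follow the
$\mathrm{Max}^n$ rule of~\cite{luckhardt1986}. The value is unique: working
up from the terminal states, the values of the children are outcomes, so all
maximizing children have the same value.

Let $T_j=(1,\max_z\ft(z)_j)$, where $z$ ranges over the terminal states.
Every outcome $u$ satisfies $u^j\le T_j$. Both backups use this bound to
resolve a state early, as in immediate pruning~\cite{korf1991}.

\subsection{First Multiplayer Generalization}

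The first version \cite[Algorithms~4--6 and~9]{cs2021} uses the following
backup, where $j=\pl(s)$. The auxiliary variable $c'(s)$ of that paper is
our $c(b)$.

\begin{quote}
$\Backup_1(s)$:
\begin{itemize}
\item Take a child $b$ maximizing $w(b)^j$, and set $v(s)=v(b)$.
\item If all children are resolved or $w(b)^j=T_j$, set $r(s)=1$ and
$c(s)=c(b)$.
\end{itemize}
\end{quote}

Here $c(s)$ is written only when $s$ becomes resolved, so unresolved states
have $c=0$.

\subsection{Second Multiplayer Generalization}

The second version \cite[Algorithms~11, 12, 14 and~15]{cs2021} passes
completion values to unresolved states as well. Again $j=\pl(s)$.

\begin{quote}
$\Backup_2(s)$:
\begin{itemize}
\item Take a child $b$ lexicographically maximizing
$\bigl(r(b)\,c(b)_j,\;c(b)_j,\;v(b)_j\bigr)$, and set $w(s)=w(b)$.
\item Set $r(s)=1$ if all children are resolved, or if $w(s)^j=T_j$ and some
resolved child $s'$ has $w(s')=w(s)$.
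\end{itemize}
\end{quote}

With either backup, $s$ stays unresolved when the stated condition fails.

\subsection{Proof of Completeness}

We handle the two versions together.

\begin{prop}\label{prop:exactn}
Let $\ft$ be tie-breaking. In either version, initially and after every
backup, each resolved state $s$ satisfies $w(s)=M(s)$.
\end{prop}

\begin{proof}
This is true of the initial table. Suppose that it holds before a backup
that resolves $s$, and let $j=\pl(s)$.

If all children are resolved, then $r=1$ and $w=M$ on the children. Both
backups therefore take a child $b$ maximizing $M(b)^j$, and set
$w(s)=M(b)=M(s)$.

Otherwise $w(s)^j=T_j$, and $w(s)=w(s')$ for a resolved child $s'$. Indeed,
$\Backup_2$ tests exactly this, and in $\Backup_1$ the child $s'=b$ is
resolved because $c(b)_j=1\neq0$. Then $M(s')^j=T_j$, which no child can
exceed, so $M(s)=M(s')=w(s)$.
\end{proof}

\begin{thm}
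Both versions of $\mathrm{UBFM}^n$, and both versions of
$\mathrm{Descent}^n$ with the test of step~2, are complete. That is, in any
$n$-player game with $N$ non-terminal states, for any $\fh$ and any
tie-breaking $\ft$, a search from any state $s_0$ with $\tau$ large enough
ends with $r(s_0)=1$ and $(c(s_0),v(s_0))=M(s_0)$, after at most $2N$
iterations.
\end{thm}

\begin{proof}
Statement~\eqref{eq:final} and Proposition~\ref{prop:stop} use only two
facts about a backup of $s$: it changes no other entry, and it resolves $s$
when all children are resolved. Both hold for $\Backup_1$ and $\Backup_2$.
So the search stops with $r(s_0)=1$, and Proposition~\ref{prop:exactn} gives
the value.
\end{proof}

\end{document}
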